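# One Potential Suffices: Random Greedy with the Submodularity Index

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the guarantee of Zhou and Spanos for random greedy on functions that need not be monotonic or submodular. The proof follows a single potential, which loses at most a $1/k$ fraction of its expected value per round, up to an error controlled by the submodularity index (SmI). No sampling lemma is used and no coupled recurrences are solved. The theorem is false as printed, so we prove a corrected statement and give counterexamples explaining the corrections. For non-positive indices our bound holds at every problem size, with half of the stated quadratic penalty. We also prove the stated improvement for positive indices under explicit size conditions, which cannot be dropped altogether.

## 1 Introduction

Many subset selection tasks, such as sensor placement and covariate selection, ask for the best $k$ elements under an objective that lacks monotonicity or submodularity. The main theorem of Zhou and Spanos [1, Theorem 3] addresses both difficulties. It bounds the approximation ratio of random greedy by $1/e$ plus a term depending on SmI.

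There are two established analyses of this algorithm. The original one [2], for submodular functions, bounds the probability that each element is selected, applies a lemma on random subsets, and solves a recurrence by induction. The argument in [1] carries SmI through these stages. The shorter analysis, which is the closest to ours, appears in Santiago and Yoshida [3] for a multiplicative relaxation of submodularity, and in Chen et al. [4] for submodular functions. It derives one recurrence for the current solution and another for its union with the optimum. It then solves the second, substitutes it into the first, and solves the result.

We use additive versions of the same two one-round estimates, but sum them with weights that leave only a geometric decay. Potentials that combine an algorithm's value with that of a modified optimum have been used for other greedy algorithms [5, 6], and time-dependent weights are studied in [7]. We do not know of an earlier use of the particular potential below.

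Our contributions are: (1) A one-potential proof of the SmI guarantee, whose only lemma is a telescoping identity. (2) A correction of the statement, with counterexamples, and a proof of the positive-index case under size conditions. The argument in [1] does not establish that case.

Section 2 fixes notation and Section 3 formulates the claim. Section 4 states the results and Section 5 gives the counterexamples. Complete proofs are in the supplementary material at the end, and they rely on no outside result.

## 2 Preliminary

**Submodularity Index** Let $f$ be a set function on a ground set $V$ of size $n$, and write $f_x(A)=f(A\cup\{x\})-f(A)$. Following [1], define

$$\varphi_f(T,A)=\sum_{x\in T}f_x(A)-\big[f(A\cup T)-f(A)\big],\qquad \lambda_f(L,k)=\min_{\substack{A\subseteq L,\ T\subseteq V\setminus A\\ |T|\le k}}\varphi_f(T,A).$$

Note that $\varphi_f(T,A)=\varphi_f(T\setminus A,A)$. Since $\varphi_f$ vanishes when $|T|\le1$, this formula gives $\lambda_f\le0$. The text of [1] further restricts the minimum to $|T|\ge2$, which permits positive values. We denote that version by $\hat\lambda_f$, so that $\lambda_f=\min\{\hat\lambda_f,0\}$. We treat both versions.

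**Random Greedy** Start from $S_0=\emptyset$. In round $i=0,\dots,k-1$:

1. Choose $M_i\subseteq V\setminus S_i$ with $|M_i|\le k$ to maximize $\sum_{u\in M_i}f_u(S_i)$.
2. Obtain $S_{i+1}$ by adding at most one element to $S_i$. Each $u\in M_i$ is the added element with probability $1/k$, and with the remaining probability nothing is added.

This is the algorithm of [2], with idle rounds in place of dummy elements, as in [8]. We assume $k\ge2$, since for $k=1$ the algorithm is optimal. We also assume $n\ge2k-1$, which the pseudocode of [1] needs in order to run.

Throughout, $S^g=S_k$ is the output, $S^*$ maximizes $f$ among sets of size at most $k$, and

$$G=E[f(S^g)],\qquad q=1-1/k.$$

## 3 Problem Formulation and Analysis of the Statement

Theorem 3 of [1] asserts that

$$G\ \ge\ \Big(\frac1e+\frac{\xi}{G}\Big)f(S^*) \tag{1}$$

with $\xi=\hat\lambda_f(S^g,k)+\binom k2\min\{\hat\lambda_f(S^g,2),0\}$. Whenever we use (1), we assume $G>0$ so that it is defined.

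**Implicit Conventions** The function must be non-negative and the algorithm must be allowed to idle. Both conventions belong to [2] and are omitted in [1]. Examples 2 and 3 show that they are needed. Also, $S^g$ is random, so we take the expectation of its index. This gives a bound at least as strong as taking the worst run.

**Location of the Second Index** Even with these conventions, the second index cannot be located at $S^g$ (Example 1). The proof in [1] simplifies $(S_i\setminus S^*)\cup S^*$ to $S_i$, whereas this set is $S_i\cup S^*$. We therefore locate the second index at a fixed set $L$ that contains $S^*$ and every element the algorithm can select. The choice $L=V$ is always allowed.

**Positive Indices** The last step in [1] multiplies an additive term by $f(S^*)/G\ge1$. This preserves a lower bound when the term is non-positive, but not in general. For positive $\xi$, inequality (1) can fail on a small ground set wherever the indices are located (Example 4).

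## 4 A Potential Function and the Performance Guarantee

**A Property of SmI** The coefficient $\binom k2$ counts the terms in the following identity. The telescoping behind it is standard, and also underlies Lemma 3 of [1].

**Lemma 1** *Let $x_1,\dots,x_t\notin A$ be distinct, and put $A_h=A\cup\{x_1,\dots,x_h\}$. Then*

$$\varphi_f(\{x_1,\dots,x_t\},A)=\sum_{1\le h<j\le t}\varphi_f(\{x_h,x_j\},A_{h-1}). \tag{2}$$

*In particular, $\varphi_f(T,A)\ge\binom k2\lambda_f(L,2)$ whenever $A\cup T\subseteq L$ and $|T|\le k$.*

**Performance Bound** The potential is

$$Z_i=(k-1)\,f(S_i)+(k-i)\,f(S_i\cup S^*).$$

It starts at $kf(S^*)$ or more, and it ends at exactly $(k-1)f(S^g)$. Each round retains a fraction $q$ of it in expectation, apart from SmI terms. This gives the main result.

**Theorem 1** *Let $f\ge0$ be any set function, let $L$ be as in Section 3, and put*

$$\alpha=E[\lambda_f(S^g,k)],\qquad \beta=\binom k2\lambda_f(L,2).$$

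*Then*

$$G\ \ge\ q^{k-1}f(S^*)+\alpha+\beta/2. \tag{3}$$

*If $G>0$, it follows that*

$$\frac{G}{f(S^*)}\ \ge\ \frac1e+\frac1{2ek}+\frac{\alpha+\beta/2}{G}. \tag{4}$$

*In particular, (1) holds with $\xi=\alpha+\beta$.*

The spare term $1/(2ek)$ in (4) accounts for the improvement claimed for positive indices, because non-negativity forces a positive index to be small relative to $G$.

**Corollary 1** *If $f\ge0$, $k\ge13$ and $n\ge8k$, then (1) holds, whatever the signs of the indices, with*

$$\xi=E[\hat\lambda_f(S^g,k)]+\binom k2\min\{\hat\lambda_f(V,2),0\}.$$

When both indices are located at $V$, small budgets are covered too.

**Corollary 2** *If $f\ge0$ and $n\ge k+11$, then (1) holds, whatever the signs of the indices, with*

$$\xi=\hat\lambda_f(V,k)+\binom k2\min\{\hat\lambda_f(V,2),0\}.$$

Since $n\ge2k-1$, Corollary 2 applies to every ground set with at least 22 elements. We do not claim that the size thresholds are sharp. Below them Theorem 1 still holds, but we do not prove the full improvement for positive indices.

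## 5 Counterexamples

In the first two examples, $k\ge6$ and $V$ is the disjoint union of $O$ and $Y$, with $|O|=k$ and $|Y|\ge2k$. Write $a=|A\cap O|$ and $b=|A\cap Y|$. Let $g(0)=0$ and $g(b)=1+b/k$ for $b\ge1$.

**Example 1 (Location)** Let $f(A)=a\max\{1-b,0\}+g(b)$, which is non-negative. Elements of $Y$ have gain $1+1/k$ in the first round and $1/k$ afterwards. The corresponding gains in $O$ are $1$ and $0$. So every run selects $k$ elements of $Y$, and $G=2$, while $f(S^*)=k$.

For non-empty $A\subseteq Y$ we have $\varphi_f(T,A)=0$ for all $T$. Also, $\varphi_f(T,\emptyset)$ equals $0$ if $T\subseteq O$, and $|T|-1$ otherwise. Hence the printed $\xi$ is zero on every run, and (1) asserts $2\ge k/e$, which is false.

**Example 2 (Non-negativity)** Let $f(A)=a(1-b)+g(b)$. This function is submodular, and $\varphi_f(T,\emptyset)=0$ for $T\subseteq O$, so the indices vanish at every location. The runs are as in Example 1, and (1) fails again.

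**Example 3 (Idle rounds)** Let $n=3$, $k=2$ and $f(A)=3-|A|$. All indices vanish and $f(S^*)=3$. An algorithm that must add an element in each round returns the value $1<3/e$.

**Example 4 (Positive index)** Let $n=3$, $k=2$ and $f(A)=|A|(3-|A|)$, the cut function of a triangle. Here $\hat\lambda_f=2$ at every location and $G=f(S^*)=2$. So (1) asserts $2\ge2(1/e+1)$, which is false.

## 6 Conclusion

Once corrected, the SmI guarantee follows from a one-round inequality for a single potential. The argument also halves the quadratic penalty, and its slack gives the positive-index bound under the stated size conditions. For submodular functions the error terms vanish, and it becomes a direct proof of the classical $1/e$ guarantee.

# Supplementary Material

## 1. Proofs

**Proof of Lemma 1** By the definition of $\varphi_f$, for $h<j$,

$$\varphi_f(\{x_h,x_j\},A_{h-1})=f_{x_j}(A_{h-1})-f_{x_j}(A_h).$$

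Summing over $h<j$ gives $f_{x_j}(A)-[f(A_j)-f(A_{j-1})]$, and summing over $j$ gives (2). For the last claim, apply (2) to $T\setminus A$. There are at most $\binom k2$ terms, each is at least $\lambda_f(L,2)$, and $\lambda_f(L,2)\le0$. ∎

**Proof of Theorem 1** Put $B_i=S_i\cup S^*$, and let $E_i$ denote expectation given everything before the draw in round $i$. By the choice of $M_i$,

$$E_i f(S_{i+1})\ \ge\ f(S_i)+\frac1k\sum_{u\in S^*}f_u(S_i)\ =\ qf(S_i)+\frac{f(B_i)+\varphi_f(S^*,S_i)}{k}.$$

By $f\ge0$ and Lemma 1, which applies because $B_i\cup M_i\subseteq L$,

$$E_i f(B_{i+1})=f(B_i)+\frac1k\sum_{u\in M_i}f_u(B_i)=qf(B_i)+\frac{f(B_i\cup M_i)+\varphi_f(M_i,B_i)}{k}\ \ge\ qf(B_i)+\frac\beta k.$$

Add these with weights $k-1$ and $k-1-i$. The coefficient of $f(B_i)$ becomes $q+q(k-1-i)=q(k-i)$, so

$$E_iZ_{i+1}\ \ge\ qZ_i+q\,\varphi_f(S^*,S_i)+\frac{k-1-i}{k}\,\beta. \tag{5}$$

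On every run $S_i\subseteq S^g$, so $E[\varphi_f(S^*,S_i)]\ge\alpha$. Take expectations in (5) and iterate. Since $\alpha,\beta\le0$ and $q\le1$, the errors cost at most their sum:

$$(k-1)G=E[Z_k]\ \ge\ q^kZ_0+(k-1)\alpha+\frac{k-1}{2}\beta.$$

As $Z_0\ge kf(S^*)$, dividing by $k-1$ gives (3).

For (4), divide (3) by $f(S^*)$. In the non-positive error term we may replace the denominator $f(S^*)$ by $G\le f(S^*)$. Finally,

$$\ln q^{k-1}=-1+\sum_{j\ge1}\frac{1}{j(j+1)k^j}\ \ge\ -1+\frac1{2k},$$

so $q^{k-1}\ge\frac1e+\frac1{2ek}$. ∎

**Proof of Corollary 1** Take $L=V$ and put $\ell=\max\{\hat\lambda_f(S^g,k),0\}$, so that $\xi=(\alpha+\beta/2)+(E[\ell]+\beta/2)$. By (4) and $6>2e$, it suffices to show that every run satisfies

$$f(S^g)\ \ge\ 6k(\ell+\beta/2).$$

This is clear if $\ell=0$, so let $\ell>0$. Let $P$ be the set of $x\notin S^g$ with $f_x(S^g)>0$.

*Case $|P|\ge k$.* Adding $u$ in round $i$ lowers the gain of each $x\in P$ by $\varphi_f(\{u,x\},S_i)\ge\ell$. So all elements of $P$ have positive gain in every round. Hence $|M_i|=k$ and no round is idle, which gives $f_x(S_i)\ge(k-i)\ell$ for $x\in P$. The same bound holds on $M_i$, since it carries the $k$ largest gains. Summing over the rounds, $f(S^g)\ge k(k+1)\ell/2\ge6k\ell$.

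*Case $|P|<k$.* Since $n\ge8k$, there is a set $T$ of $6k+1$ elements outside $S^g\cup P$. Their gains at $S^g$ are non-positive and $f(S^g\cup T)\ge0$, so $f(S^g)\ge\varphi_f(T,S^g)$. In (2), the $6k$ terms with $h=1$ are each at least $\ell$. Therefore

$$f(S^g)\ \ge\ 6k\ell+\binom{6k}2\lambda_f(V,2)\ \ge\ 6k\big(\ell+3k\lambda_f(V,2)\big)\ \ge\ 6k(\ell+\beta/2),$$

because $3k\le k(k-1)/4$ for $k\ge13$. ∎

**Proof of Corollary 2** Take $L=V$ and put $\ell=\hat\lambda_f(V,k)$. If $\ell\le0$, then $\xi\le\alpha+\beta$ and Theorem 1 applies. Otherwise $\alpha=\beta=0$ and $\xi=\ell$, so by (4) it suffices to show $G\ge2ek\ell$.

In round $i$, take any $T\subseteq V\setminus S_i$ of size $r=n-i\ge k$. The expected gain of the round is at least the average of the best $k$ gains in $T$, and hence at least the average over all of $T$. By (2), $\varphi_f(T,S_i)\ge\binom r2\ell$. Together with $f(S_i\cup T)\ge0$, this gives

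$$E_if(S_{i+1})\ \ge\ f(S_i)+\frac1r\Big[\binom r2\ell-f(S_i)\Big]=(r-1)\Big[\frac{f(S_i)}r+\frac\ell2\Big].$$

So $E[f(S_i)]/(n-i)$ starts non-negative and grows by at least $\ell/2$ per round. Hence $G\ge k(n-k)\ell/2\ge11k\ell/2\ge2ek\ell$. ∎
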